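# Prevalence-Guided Logic Aggregation of Rare Binary Features with Dimension-Free Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagnosis records in electronic health records (EHR) data give rise to many binary features, which are arranged in a hierarchy and of which each patient has only a few. The tree-guided selection and logic aggregation (TSLA) method of Chen et al. (2024) merges such features with the "or" operation. Its prediction error bound holds for every design, but it decays as $n^{-1/2}$ and grows exponentially with the branching number of the tree. We propose a penalty whose weights are computed from the feature prevalences, and we prove an oracle inequality for it under the same assumptions. For a combination of "or" features with coefficients of $\ell_1$ norm $R$, the error is at most of order $(\bar d R^2\sigma^4/n^2)^{1/3}+\sigma^2/n$, where $\bar d$ is the average number of features per patient. The number of features, the depth and the branching number do not appear, and $R$ need not be known. Interactions are covered as well. Matching lower bounds determine the minimax rate as a function of the prevalences. The original TSLA estimator also reaches the rate $n^{-2/3}$ with a smaller tuning parameter, and it can fail to do so with the one previously prescribed. Finally, for independent rare features and $s$ active "or" features, a polynomial-time estimator attains the rate $s/n$ up to logarithms.

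## 1 Introduction

Regression on medical histories involves a long list of diagnosis codes, most of which are seldom observed. The codes are the leaves of a classification tree, and an outcome often depends on whether a patient has any code in a category. The design is sparse in its rows as well as in its columns. For instance, the suicide risk study of Chen et al. (2024) uses 356 codes, yet the prevalences reported there amount to about one code per record.

Yan and Bien (2021) introduced a parameterization that assigns a coefficient to each node of the tree, and they aggregated count features by summation through an $\ell_1$ penalty. Chen et al. (2024) added the interaction terms needed to replace summation with "or". Their main theorem states that, for every binary design and with high probability, the TSLA estimator satisfies

$$
\frac1n\|X\hat\beta-X\beta^*\|^2\preceq\sigma\sqrt{2^k-1}\,\sqrt{\frac{\log(p\vee n)}{n}}\;\Omega(\beta^*,\gamma^*;\alpha). \tag{1}
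$$

Here $k$ is the largest number of children of a node, $p$ is the dimension after adding interactions, and $\Omega$ is the penalty. Later work on tree-guided aggregation treats other penalties (Fu et al., 2025), nonparametric regression (Manage et al., 2026), time series (Corillon et al., 2026) and measurement error (Li and Wang, 2026). The last two use compatibility conditions. We know of no improvement of (1) for logic aggregation.

The rate $n^{-1/2}$ is optimal over $\ell_1$ balls for general high-dimensional designs (Raskutti et al., 2011), but two exceptions are relevant here. First, van de Geer and Lederer (2013) and Dalalyan et al. (2017) showed that the lasso converges faster, with a smaller tuning parameter, when its columns are strongly correlated. In particular, covering numbers of order $\epsilon^{-2}$ give the rate $n^{-2/3}$ up to logarithms; see also Ball and Pajor (1990). Second, for the identity design the problem is essentially total variation denoising. Its rate is $n^{-2/3}$ on a path (Mammen and van de Geer, 1997) and, by depth-first ordering, on a tree (Padilla et al., 2018).

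Building on these ideas, we show that "or" features have small covering numbers for every tree and every binary design, with a constant given by the average number of features per patient. This leads to a prevalence-guided penalty. Its error bound contains (1) up to a term $\sigma^2\log n/n$, improves the exponent from $1/2$ to $2/3$, and has no logarithmic factor in that regime. We prove that the bound is minimax optimal for combinations of "or" features. We also obtain a nearly parametric rate under the independence and rarity assumptions that Chen et al. (2024) used to reduce the factor $\sqrt{2^k-1}$.

Section 2 describes the model and the penalty. Section 3 summarizes the computation and the guarantees, and Section 4 discusses their limits. The Supplement contains the formal statements and all proofs.

## 2 Logic Aggregation Framework with Prevalence Weights

Let $X_0\in\{0,1\}^{n\times p_0}$ be a fixed design with $n\ge2$. Its columns are the leaves of a rooted tree $T_0$ whose internal nodes have between $2$ and $k$ children. We observe

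$$
y=f^*+\varepsilon,\qquad E\exp(u^{\rm T}\varepsilon)\le\exp(\sigma^2\|u\|^2/2)\quad\text{for all }u\in\mathbb R^n. \tag{2}
$$

This includes the errors $N_n(0,\sigma^2I_n)$ assumed in (1). As in (1), tuning parameters may depend on $\sigma$. The symbols $\preceq$, $\succeq$ and $\asymp$ hide absolute constants only.

### 2.1 Tree-Guided Expansion and Reparameterization

We recall the construction of Chen et al. (2024). The nodes of $T_0$ are called *native*, and they form the set $\mathcal N$. For $v\in\mathcal N$, let $z_v\in\{0,1\}^n$ be the entrywise "or" of the columns at or below $v$.

For each set $S$ of at least two siblings whose entrywise product $z_S=\prod_{w\in S}z_w$ is nonzero, attach to their parent a *derived* leaf with column $z_S$. The derived leaves form the set $\mathcal D$. The expanded design $X\in\{0,1\}^{n\times p}$ collects the columns of all leaves, native and derived.

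Each node $v$ carries a coefficient $\gamma_v$. The regression coefficient of a leaf is the sum of the $\gamma_v$ on its path from the root, multiplied by $(-1)^{|S|-1}$ for a derived leaf $S$. This defines a linear map $\beta=A\gamma$. Inclusion–exclusion, applied from the leaves upward, gives

$$
XA\gamma=\sum_{v\in\mathcal N}\gamma_vz_v+\sum_{S\in\mathcal D}(-1)^{|S|-1}\gamma_Sz_S. \tag{3}
$$

The TSLA estimator minimizes $\|y-X\beta\|^2/(2n)+\lambda\Omega(\beta,\gamma;\alpha)$ subject to $\beta=A\gamma$, where

$$
\Omega(\beta,\gamma;\alpha)=(1-\alpha)\sum_{j=1}^p\frac{\|x_j\|}{\sqrt n}|\beta_j|+\alpha P_T(\gamma),\qquad P_T(\gamma)=\sum_g\sqrt{\frac{p_g}{2^k-1}}\,\|\gamma_g\|.
$$

Here $x_j$ is a column of $X$. Each group $g$ is either the root alone or the set of children of a node in the expanded tree, and $p_g\le2^k-1$ is its size. By the Cauchy–Schwarz inequality,

$$
\|\gamma\|_1\le\sqrt{2^k-1}\,P_T(\gamma). \tag{4}
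$$

### 2.2 Prevalence-Guided Regularization

Let $\pi_v=\|z_v\|^2/n$ be the prevalence of node $v$. The average numbers of ones in a row of $X_0$ and of $X$ are

$$
\bar d=\sum_{j=1}^{p_0}\pi_j,\qquad\kappa=\bar d+\sum_{v\in\mathcal D}\pi_v .
$$

For a prevalence level $\theta>0$, define the effective numbers of features and of interactions by

$$
m_0(\theta)=\sum_{j=1}^{p_0}\min(1,\pi_j/\theta),\qquad m_1(\theta)=\sum_{v\in\mathcal D}\min(1,\pi_v/\theta).
$$

Given a budget of $m\ge1$ degrees of freedom, let $\theta_r(m)=\inf\{\theta>0:m_r(\theta)\le m\}$ for $r=0,1$. Then

$$
\theta_0(m)\le\bar d/m,\qquad\theta_1(m)\le\kappa/m. \tag{5}
$$

Put $\omega(x,\theta)=\sqrt{x\log(e\theta/x)}$ if $0<x<\theta$, and $\omega(x,\theta)=\sqrt{x\wedge\theta}$ otherwise. This function is nondecreasing in both arguments and never exceeds $\sqrt\theta$. Our penalty is

$$
W_m(\gamma)=\sum_{v\in\mathcal N}\omega(\pi_v,\theta_0(m))|\gamma_v|+\sum_{v\in\mathcal D}\omega(\pi_v,\theta_1(m))|\gamma_v|.
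$$

A rare node is thus weighted roughly by the square root of its prevalence, while the weights of common nodes are capped. The penalty is nonincreasing in $m$ and vanishes for $m\ge p$.

With $\mathcal M=\{1,2,4,\ldots,2^{\lceil\log_2p\rceil}\}$, the proposed estimator is $\hat\beta=A\hat\gamma$, where

$$
(\hat m,\hat\gamma)\in\arg\min_{m\in\mathcal M,\ \gamma}\left\{\frac1{2n}\|y-XA\gamma\|^2+\frac{32\sigma}{\sqrt n}W_m(\gamma)+\frac{29\sigma^2m}{n}\right\}. \tag{6}
$$

## 3 Computation and Theoretical Guarantee

For fixed $m$, problem (6) is a weighted lasso. The estimator is therefore obtained from $1+\lceil\log_2p\rceil$ convex problems of the same size as TSLA.

Our main result, Theorem 1 of the Supplement, is an oracle inequality for (6) that holds for every tree and every design. If $f^*=XA\gamma^*$ with $\|\gamma^*\|_1\le R$, it gives, with probability at least $1-e^{-t}$,

$$
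\frac1n\|X\hat\beta-f^*\|^2\preceq\left(\frac{\kappa R^2\sigma^4}{n^2}\right)^{1/3}+\frac{\sigma^2(1+t)}n. \tag{7}
$$

If $f^*$ involves only "or" features, then $\kappa$ can be replaced with $\bar d$, and the bound is free of $p$, $k$ and the depth. For dense designs, $\kappa$ enters only through a logarithm (Corollary 1). The same oracle inequality recovers (1) for all $\alpha$ at once (Corollary 2).

Part of the gain is available to TSLA itself. For $\alpha>0$ and $\lambda$ of order $n^{-2/3}$, its error is of order $n^{-2/3}$, with a constant that depends on $k$, $\kappa$ and $\alpha$ (Corollary 3). The change of tuning is necessary. With the values of $\lambda$ required for (1), the error can be $\sigma^2\sqrt{\log n/n}$ in a problem where (7) gives $\sigma^2n^{-2/3}$ (Proposition 1).

The oracle inequality uses all the prevalences, and not only their sum. For combinations of "or" features it gives the rate $\sigma^2(\Psi+1)/n$, where

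$$
\Psi=\inf_{\theta>0}\{m_0(\theta)+\tau\,\omega(1,\theta)\},\qquad\tau=R\sqrt n/\sigma. \tag{8}
$$

Theorem 2 shows that this is the minimax rate for the given prevalences, outside degenerate ranges of the parameters. As an example, suppose that the $j$th largest prevalence is at most $j^{-\nu}$ with $\nu>1$. Comparison with an integral gives $m_0(\theta)\le\theta^{-1/\nu}\nu/(\nu-1)$, so the rate is $n^{-(1+\nu)/(2+\nu)}$ for fixed $R$ and $\sigma$.

Chen et al. (2024) also considered independent features for which a patient has any feature with probability less than $1/3$, and obtained an $n^{-1/2}$ bound. In that setting, if $f^*$ combines $s$ "or" features, a second estimator has error at most of order $\sigma^2s\log^6(np_0)/n$ (Theorem 3). It needs no lower bound on the prevalences and no bound on the coefficients.

## 4 Discussion

The difficulty of logic aggregation is governed by how many features a patient has, however large the classification system is. A penalty that reflects this is minimax optimal and is computed by standard convex methods.

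Several questions remain. The lower bounds concern the least favorable design with given prevalences, and a particular design may be easier. For signals with interactions, $\kappa$ can be much larger than $\bar d$ when patients have many sibling features, and we have not determined the best dependence on $k$ in that case. Theorem 3 covers only "or" features, and its logarithmic factors are probably not optimal. All bounds concern squared error at the observed design points. We have not optimized the constants in (6) or studied the method numerically.

# Supplement

## A Computation

The functions $m_0$ and $m_1$ are piecewise linear in $1/\theta$, so the weights in (6) are found by sorting the prevalences. Any lasso solver can then be applied to the design $XA$.

We now describe the estimator of Theorem 3. Put $\chi_v=z_v$ at the leaves of $T_0$. At an internal node, put $\chi_v=z_v-\sum_wz_w$, where $w$ ranges over the native children of $v$.

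List the leaves of $T_0$ in depth-first preorder, and make a second such list of the internal nodes. A *run* is a set of consecutive nodes in one list. For a function $F$ on a list, let $J(F)$ be the number of maximal runs on which $F$ is constant.

Borrowing a term from Arora et al. (2012), we say that a patient *anchors* leaf $j$ if $j$ is the patient's only feature. A patient anchors an internal node $v$ if the patient has exactly two features and $v$ is their lowest common ancestor. Write $v_i$ for the node anchored by patient $i$.

Let $\Lambda=128\sigma^2\log n$ and $\rho(x)=x^2\wedge\Lambda$. Given working responses $u_i$ for the anchors of one list, consider

$$
\min_F\ \sum_i\rho(u_i-F(v_i))+\Lambda J(F). \tag{9}
$$

This is the robust change-point criterion of Fearnhead and Rigaill (2019). The best constant on a given run minimizes a piecewise quadratic function with at most $2n+1$ pieces. Dynamic programming over the last change point therefore solves (9) in polynomial time. The *anchor estimator* $\hat f$ has three steps.

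1. Solve (9) on the leaves with $u_i=y_i$. This defines $\hat F$ on the leaves.
2. Solve (9) on the internal nodes with $u_i=\hat F(j)+\hat F(l)-y_i$, where $j,l$ are the two features of patient $i$. This defines $\hat F$ on the internal nodes.
3. Put $\tilde f=\sum_{v\in\mathcal N}\hat F(v)\chi_v$. Set $\hat f_i=\tilde f_i$ if $(y_i-\tilde f_i)^2\le\Lambda$, and $\hat f_i=y_i$ otherwise.

## B Theory

### B.1 Theoretical Results

Model (2) is assumed throughout. The first lemma describes the geometry of "or" features. It writes all of them as sums of vectors from one small family.

**Lemma 1.** *For every tree, every design and every $m\ge1$, there are finitely many vectors $\phi_a\in\mathbb R^n$ and numbers $L_a\ge0$, with $\sum_ae^{-L_a}\le3m$, that have the following property. Each $v\in\mathcal N$ has an index set $B_v$ such that*

$$
z_v=\sum_{a\in B_v}\phi_a,\qquad\sum_{a\in B_v}\sqrt{L_a}\,\|\phi_a\|\le16\sqrt n\,\omega(\pi_v,\theta_0(m)).
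$$

The second lemma controls the noise on any such family. Its proof combines the weighted union bound of Birgé and Massart (2001) with Maurey's sampling argument (Pisier, 1981), in the manner of Barron et al. (2008).

**Lemma 2.** *Fix finitely many vectors $\phi_a$ and numbers $L_a\ge0$, and let $Q=\sum_ae^{-L_a}$. For $t>0$, with probability at least $1-e^{-t}$, every $f=\sum_ac_a\phi_a$ satisfies*

$$
2|\varepsilon^{\rm T}(f-f^*)|\le\tfrac12\|f-f^*\|^2+4\sigma\sum_a\sqrt{L_a}\,\|\phi_a\|\,|c_a|+8\sigma^2\left(\sqrt2Q+t+\tfrac12\right).
$$

Together they give the main result.

**Theorem 1.** *For every tree, every design, every $f^*\in\mathbb R^n$ and every $t>0$, the estimator (6) satisfies, with probability at least $1-e^{-t}$,*

$$
\frac1n\|X\hat\beta-f^*\|^2\le\inf_{\gamma,\ m\ge1}\left\{\frac3n\|XA\gamma-f^*\|^2+\frac{256\sigma}{\sqrt n}W_m(\gamma)+\frac{464\sigma^2m}n\right\}+\frac{32\sigma^2t}n.
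$$

Explicit rates follow by choosing $m$. Recall that $\tau=R\sqrt n/\sigma$.

**Corollary 1.** *Let $f^*=XA\gamma^*$ with $\|\gamma^*\|_1\le R$, where $R>0$. With probability at least $1-e^{-t}$,*

$$
\frac1n\|X\hat\beta-f^*\|^2\preceq\frac{\sigma^2}n(\psi+1+t),\qquad
\psi=\begin{cases}(\kappa\tau^2)^{1/3},&\tau\ge\kappa,\\ \tau\sqrt{\log(e\kappa/\tau)},&\tau<\kappa.\end{cases}
$$

*If $\gamma^*$ vanishes on $\mathcal D$, then $\kappa$ can be replaced with $\bar d$, and $\psi$ can also be replaced with $\Psi$ from (8).*

In both cases $\psi\preceq(\kappa\tau^2)^{1/3}$, which gives (7). The next corollary compares Theorem 1 with (1).

**Corollary 2.** *Let $f^*=X\beta^*$ and $\beta^*=A\gamma^*$. With probability at least $1-1/n$,*

$$
\frac1n\|X\hat\beta-f^*\|^2\preceq\sigma\sqrt{\frac{\log(p\vee n)}n}\;\Omega_0+\frac{\sigma^2\log n}n,\qquad
\Omega_0=\min_{A\gamma=\beta^*}\sum_v\sqrt{\pi_v}\,|\gamma_v|.
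$$

*Moreover, $\Omega_0\le\|\beta^*\|_1$, and $\Omega_0\le\sqrt{2^k-1}\,\Omega(\beta^*,\gamma^*;\alpha)$ for every $\alpha\in[0,1]$.*

The additive term dominates only if $\Omega_0\le\sigma\sqrt{\log n/n}$. Since $\|f^*\|^2/n\le\Omega_0^2$, the zero estimator already satisfies (1) in that case.

We turn to the original TSLA estimator, denoted by $\hat\beta^{\rm TSLA}$.

**Corollary 3.** *Let $f^*=X\beta^*$, $\beta^*=A\gamma^*$, $\alpha\in(0,1]$ and $\Omega(\beta^*,\gamma^*;\alpha)\le R$. For every $\lambda>0$, with probability at least $1-e^{-t}$,*

$$
\frac1n\|X\hat\beta^{\rm TSLA}-f^*\|^2\preceq\lambda R+\frac{(2^k-1)\kappa\sigma^4}{\alpha^2\lambda^2n^2}+\frac{\sigma^2(1+t)}n.
$$

*For $\lambda=\{(2^k-1)\kappa\sigma^4/(\alpha^2n^2R)\}^{1/3}$, the first two terms both equal $\{(2^k-1)\kappa R^2\sigma^4/(\alpha^2n^2)\}^{1/3}$.*

**Proposition 1.** *Let $T_0$ be a perfect binary tree with $n$ leaves, $X_0=I_n$ and $\varepsilon\sim N_n(0,\sigma^2I_n)$. There is a node $u$ such that, for $f^*=\sigma z_u$, the following holds with probability at least $1-2/n$. For all $\alpha\in[0,1]$ and all $\lambda\ge4\sigma\sqrt{3\log n/n}$,*

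$$
\frac1n\|X\hat\beta^{\rm TSLA}-f^*\|^2\ge\sigma^2\sqrt{\log n/n}.
$$

This range of $\lambda$ is the one prescribed by Chen et al. (2024) for $k=2$ and $p=n$. In this example $\kappa=1$ and $\|\gamma^*\|_1=\sigma$.

For the lower bounds, let $\varepsilon\sim N_n(0,\sigma^2I_n)$ and define

$$
\mathcal R(T_0,X_0)=\inf_{\hat f}\ \sup\left\{\frac1nE\|\hat f-f^*\|^2:\ f^*=\sum_{v\in\mathcal N}\gamma_vz_v,\ \|\gamma\|_1\le R\right\},
$$

where the infimum is over all estimators.

**Theorem 2.** *(a) Fix $\pi_1,\ldots,\pi_{p_0}\in\{1/n,2/n,\ldots,1\}$, and compute $\bar d$ and $\Psi$ from these numbers. If $1\le\bar d\le n$ and $\tau^2\ge\log(e\bar d)$, then*

$$
\sup_{T_0,X_0}\mathcal R(T_0,X_0)\asymp\frac{\sigma^2}n\min(\Psi,n).
$$

*The supremum is over all trees and all designs whose $j$th column has prevalence at most $\pi_j$ for each $j$.*

*(b) For every tree $T_0$ and every $d\in[1,\tau]$, there is a design with $\bar d\le d$ such that*

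$$
\mathcal R(T_0,X_0)\succeq\frac{\sigma^2}n\min\{(d\tau^2)^{1/3},\,p_0,\,n\}.
$$

*For every $\alpha\in[0,1]$, the same lower bound holds over the class $\{X\beta:\beta=A\gamma,\ \Omega(\beta,\gamma;\alpha)\le R\}$.*

Let $d_i$ be the number of features of patient $i$. If $d_i\ge1$, at most $d_i-1$ nodes have two or more native children present in that patient, so $\kappa\le2^k\bar d$. Part (b) therefore shows that, for fixed $k$ and $\alpha>0$, the cube-root term of Corollary 3 is also optimal over the class that appears in (1).

The last result concerns sparse aggregation patterns. For a run $I$, let $U(I)=\sum_{v\in I}\|\chi_v\|_1$, and let $V(I)$ be the number of patients who anchor a node of $I$. Let $K$ be the smallest number, at least $1$, such that $U(I)\le K\{1+V(I)\}$ for all runs. It can be computed from the design. Write $d_{\max}=\max_id_i$.

**Theorem 3.** *Let $f^*=\sum_{v\in\mathcal N}\gamma_v^*z_v$ have at most $s\ge1$ nonzero coefficients, and let $\hat f$ be the anchor estimator.*

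*(a) For every design, with probability at least $1-1/n$,*

$$
\frac1n\|\hat f-f^*\|^2\preceq d_{\max}K^2\,\frac{\sigma^2s\log n}n.
$$

*(b) Suppose that the entries of $X_0$ are independent with arbitrary means $q_{ij}$, that $P(d_i=0)\ge\eta>0$ for each $i$, and that (2) holds given $X_0$. With probability at least $1-3/n$,*

$$
\frac1n\|\hat f-f^*\|^2\le C_\eta\,\frac{\sigma^2s\log^6(np_0)}n,
$$

*where $C_\eta$ depends only on $\eta$.*

The independence and rarity assumptions of Chen et al. (2024) give $\eta=2/3$. Because the means may vary between patients, part (b) also covers features that are independent given a latent health state. The order $\sigma^2s/n$ is unavoidable even when the $s$ active columns are known, provided they are linearly independent.

### B.2 Proofs of Theoretical Results

#### B.2.1 Proof of Lemma 1

We use the following fact. A family of nonempty subsets of an $N$-point set, any two of which are nested or disjoint, has at most $2N$ members.

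Write $\theta=\theta_0(m)$. If $\theta=0$, at most $m$ columns of $X_0$ are nonzero, so there are at most $2m$ distinct nonzero vectors $z_v$, $v\in\mathcal N$. Take these as the family, with $L_a=0$. From now on let $\theta>0$, so that $m_0(\theta)\le m$ by continuity.

In depth-first order, assign to the leaves of $T_0$ consecutive intervals, open on the left and closed on the right, of lengths $\pi_j\wedge\theta$. They tile $(0,\theta m_0(\theta)]$. The leaves at or below a node $v$ cover an interval $I_v$.

For $\ell\ge0$, let $\delta_\ell=4^{-\ell}\theta$, and let $\Gamma_\ell$ be the set of multiples of $\delta_\ell$ in $(0,\theta m_0(\theta)]$. Call $I_v\cap\Gamma_\ell$ the level-$\ell$ trace of $v$. Since $|\Gamma_\ell|\le4^\ell m$, there are at most $2\cdot4^\ell m$ nonempty traces at level $\ell$.

Nodes with the same nonempty trace lie on one path from the root. Let $v_\ell$ be the lowest node with the same level-$\ell$ trace as $v$, and put $z_v^\ell=z_{v_\ell}$. Put $z_v^\ell=0$ if the trace is empty. Because $\Gamma_{\ell-1}\subseteq\Gamma_\ell$, the level-$\ell$ trace determines both $z_v^{\ell-1}$ and $z_v^\ell$, and entrywise

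$$
z_v^{\ell-1}\le z_v^\ell\le z_v.
$$

The leaves of $v$ that are not leaves of $v_\ell$ cover at most two intervals containing no point of $\Gamma_\ell$. If the trace is empty, the same is true of all the leaves of $v$. Each such interval has length less than $\delta_\ell\le\theta$, so each leaf in it has length exactly $\pi_j$. A patient on whom $z_v$ and $z_v^\ell$ differ has one of these features. Hence

$$
\|z_v-z_v^\ell\|^2<2n\delta_\ell. \tag{10}
$$

In particular, $z_v^{\bar\ell}=z_v$ at the first level $\bar\ell$ with $2n\delta_{\bar\ell}\le1$.

For each level $\ell\le\bar\ell$ and each nonempty trace, include in the family the vector $z_v^\ell$ and, if $\ell\ge1$, the vector $z_v^\ell-z_v^{\ell-1}$. Give both the weight $L=3\ell$. Since $e^3>20$,

$$
\sum_ae^{-L_a}\le2m+4m\sum_{\ell\ge1}(4/e^3)^\ell\le3m.
$$

If $z_v=0$, take $B_v$ empty. Otherwise put $x=\pi_v\wedge\theta$, and let $\ell_0$ be the largest $\ell$ with $\delta_\ell\ge x$. Then $\delta_{\ell_0}<4x$ and $\ell_0+1\le\log(e\theta/x)$. If $\ell_0\ge1$, then $x=\pi_v\ge1/n$, so in all cases $\ell_0\le\bar\ell$. Omitting zero terms, we use the decomposition

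$$
z_v=z_v^{\ell_0}+\sum_{\ell_0<\ell\le\bar\ell}(z_v^\ell-z_v^{\ell-1}).
$$

The first term has weight zero if $\ell_0=0$, and squared norm at most $nx$ otherwise. By (10) and monotonicity, the term with $\ell=\ell_0+i$ has squared norm at most $8nx\,4^{1-i}$. Its weight is at most $3(\ell_0+1)i$. Jensen's inequality gives $\sum_{i\ge1}2^{1-i}\sqrt i\le2\sqrt2$. Therefore

$$
\sum_{a\in B_v}\sqrt{L_a}\|\phi_a\|\le\sqrt{3nx(\ell_0+1)}\,\bigl(1+\sqrt8\cdot2\sqrt2\bigr)\le9\sqrt{3n}\,\omega(\pi_v,\theta).
$$

Since $9\sqrt3<16$, the lemma follows. ∎

#### B.2.2 Proof of Lemma 2

For an index set $B$, let $L(B)=\sum_{a\in B}L_a$, and let $\Pi_B$ be the projection onto the span of $f^*$ and $\{\phi_a:a\in B\}$. Following Hsu et al. (2012), introduce an independent $\zeta\sim N_n(0,I_n)$. By (2),

$$
E\exp\frac{\|\Pi_B\varepsilon\|^2}{4\sigma^2}=E\exp\frac{\zeta^{\rm T}\Pi_B\varepsilon}{\sqrt2\sigma}\le E\exp\frac{\|\Pi_B\zeta\|^2}4\le2^{(|B|+1)/2}.
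$$

Also,

$$
\sum_B2^{(|B|+1)/2}e^{-L(B)}=\sqrt2\prod_a(1+\sqrt2e^{-L_a})\le\exp(\sqrt2Q+1/2).
$$

Put $H=\sqrt2Q+t+1/2$. By Markov's inequality, with probability at least $1-e^{-t}$ we have $\|\Pi_B\varepsilon\|^2\le4\sigma^2\{L(B)+H\}$ for all $B$. On this event, every $f'$ in the span of $\{\phi_a:a\in B\}$ satisfies

$$
2|\varepsilon^{\rm T}(f'-f^*)|\le\tfrac12\|f'-f^*\|^2+8\sigma^2\{L(B)+H\}. \tag{11}
$$

Fix $\varepsilon$ in this event and fix $f=\sum_ac_a\phi_a$. Let $b_a=|c_a|\,\|\phi_a\|$, and discard the indices with $b_a=0$. Form a random set $B$ by including each index independently with probability

$$
q_a=\min\{1,\ b_a/(4\sigma\sqrt{L_a})\},
$$

where $q_a=1$ if $L_a=0$. The vector $f'=\sum_{a\in B}c_a\phi_a/q_a$ has mean $f$, and $E_B\|f'-f\|^2=\sum_a(1/q_a-1)b_a^2$. Averaging (11) over $B$ gives

$$
2|\varepsilon^{\rm T}(f-f^*)|\le\tfrac12\|f-f^*\|^2+\sum_a\left\{\tfrac12(1/q_a-1)b_a^2+8\sigma^2L_aq_a\right\}+8\sigma^2H.
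$$

Each of the two terms in braces is at most $2\sigma\sqrt{L_a}\,b_a$. ∎

#### B.2.3 Proof of Theorem 1

Fix $m\in\mathcal M$. To the family of Lemma 1, add each $z_v$, $v\in\mathcal D$, with weight $L_v=\log\max\{1,\theta_1(m)/\pi_v\}$. These vectors contribute at most $m$ to $Q$. This is also true when $\theta_1(m)=0$, since then $|\mathcal D|\le m$. Moreover, $\sqrt{L_v}\|z_v\|\le\sqrt n\,\omega(\pi_v,\theta_1(m))$.

Thus $Q\le4m$. By (3) and the triangle inequality, each $XA\gamma$ can be written as $\sum_ac_a\phi_a$ with

$$
\sum_a\sqrt{L_a}\|\phi_a\||c_a|\le16\sqrt n\,W_m(\gamma).
$$

Apply Lemma 2 with $t+m$ in place of $t$. Note that $\sum_{m\in\mathcal M}e^{-m}<1$ and $8(4\sqrt2m+m+1/2)\le58m$. With probability at least $1-e^{-t}$, for all $m\in\mathcal M$ and all $\gamma$,

$$
2|\varepsilon^{\rm T}(XA\gamma-f^*)|\le\tfrac12\|XA\gamma-f^*\|^2+{\rm pen}(m,\gamma)+8\sigma^2t, \tag{12}
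$$

where ${\rm pen}(m,\gamma)=64\sigma\sqrt n\,W_m(\gamma)+58\sigma^2m$. This is $2n$ times the penalty in (6).

Write $\hat f=XA\hat\gamma$ and $f=XA\gamma$. The optimality of $(\hat m,\hat\gamma)$ gives

$$
\|\hat f-f^*\|^2\le\|f-f^*\|^2+2\varepsilon^{\rm T}(\hat f-f^*)-2\varepsilon^{\rm T}(f-f^*)+{\rm pen}(m,\gamma)-{\rm pen}(\hat m,\hat\gamma).
$$

Use (12) at $(\hat m,\hat\gamma)$ and at $(m,\gamma)$, and rearrange:

$$
\|\hat f-f^*\|^2\le3\|f-f^*\|^2+4\,{\rm pen}(m,\gamma)+32\sigma^2t. \tag{13}
$$

Finally, for every real $m\ge1$ there is an $m'\in\mathcal M$ with $m'\le2m$ and $W_{m'}\le W_m$. Apply (13) with $m'$ and divide by $n$. ∎

#### B.2.4 Proofs of Corollaries 1–3

*Corollary 1.* By (5), $W_m(\gamma^*)\le R\,\omega(1,\kappa/m)$. Theorem 1 therefore bounds the error by a constant times

$$
\frac{\sigma^2}n\{\tau\,\omega(1,\kappa/m)+m+t\}.
$$

Take $m=1\vee(\kappa\tau^2)^{1/3}$ if $\tau\ge\kappa$, and $m=1\vee\tau$ otherwise.

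If $\gamma^*$ vanishes on $\mathcal D$, only $\theta_0(m)\le\bar d/m$ is needed. In that case, for any $\theta>0$, the choice $m=1\vee m_0(\theta)$ gives $\theta_0(m)\le\theta$ and $W_m(\gamma^*)\le R\,\omega(1,\theta)$. This yields the bound with $\Psi$. ∎

*Corollary 2.* Take $m=1$ and $t=\log n$. Both thresholds are at most $\kappa\le p$, and every nonzero prevalence is at least $1/n$. Hence the weight of $v$ in $W_1$ is at most $\sqrt{\pi_v\log(enp)}$, which gives the error bound.

Representing $\beta^*$ by a vector $\gamma$ supported on the leaves shows that $\Omega_0\le\sum_j\|x_j\||\beta_j^*|/\sqrt n\le\|\beta^*\|_1$. Using $\gamma^*$ and (4) shows that $\Omega_0\le\sqrt{2^k-1}\,P_T(\gamma^*)$. Averaging these bounds with weights $1-\alpha$ and $\alpha$ gives the last claim. ∎

*Corollary 3.* Let $m=1\vee\{1024\sigma^2(2^k-1)\kappa/(\alpha^2\lambda^2n)\}$, and choose $m'\in\mathcal M$ as in the proof of Theorem 1. By (4) and (5),

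$$
\frac{32\sigma}{\sqrt n}W_{m'}(\gamma)\le32\sigma\sqrt{\frac\kappa{mn}}\,\|\gamma\|_1\le\lambda\alpha P_T(\gamma)\le\lambda\Omega(A\gamma,\gamma;\alpha).
$$

So (12) holds with the penalty $2n\lambda\Omega(A\gamma,\gamma;\alpha)+58\sigma^2m'$. Up to an additive constant, this is $2n$ times the TSLA penalty. The derivation of (13) then bounds the error by $8\lambda R+464\sigma^2m/n+32\sigma^2t/n$. ∎

#### B.2.5 Proof of Proposition 1

All interactions vanish, so $X=I_n$. Choose a node $u$ whose number of leaves $n_u$ satisfies $\sqrt{n\log n}<n_u\le2\sqrt{n\log n}$.

A standard normal variable $Z$ satisfies $P(|Z|>x)\le e^{-x^2/2}$. So with probability at least $1-2/n$, we have $|z_v^{\rm T}\varepsilon|\le2\sigma\|z_v\|\sqrt{\log n}$ at all $2n-1$ nodes. On this event, $|y_i|\le4\sigma\sqrt{\log n}$ for all $i$, and $|z_v^{\rm T}y|\le4\sigma\sqrt{n\log n}$ for all $v$.

For $\beta=A\gamma$, the first bound gives $y^{\rm T}\beta/n\le\lambda\|\beta\|_1/\sqrt n$. The second, with (4), gives $y^{\rm T}\beta/n\le\lambda P_T(\gamma)$. Hence $y^{\rm T}\beta/n\le\lambda\Omega(\beta,\gamma;\alpha)$, and the TSLA objective exceeds its value at zero by at least $\|\beta\|^2/(2n)$. Thus $\hat\beta^{\rm TSLA}=0$, and its error is $\sigma^2n_u/n$. ∎

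#### B.2.6 Proof of Theorem 2

*Upper bound in (a).* Lowering the prevalences lowers $m_0$. Also $\Psi\ge1$, because $\bar d\ge1$ and $\tau\ge1$. Integrating the bound of Corollary 1 over $t$ gives risk $\preceq\sigma^2\Psi/n$. The estimator $\hat f=y$ has risk $\sigma^2$.

*A Gaussian sequence submodel.* Let $\theta\in[1/n,1]$. Suppose that there are $G\ge1$ native nodes whose columns can be chosen freely among binary vectors with at most $n\theta$ ones. Let $M$ and $q$ be the largest powers of two not exceeding $G\wedge n$ and $n\theta$, respectively.

Form a block diagonal matrix of order $M\vee q$ whose blocks are $q\times q$ Sylvester–Hadamard matrices, and pad it with zero rows to have $n$ rows. Its first $M$ columns $h_1,\ldots,h_M$ are orthogonal with squared norm $q$. Assign to the $l$th node the positive part $h_l^+$, for $l\le M$, and set all unused features to zero.

The first column of a Sylvester–Hadamard matrix consists of ones. So $h_l=2h_l^+-h_{l'}^+$, where $l'$ indexes the first column in the block of $l$. Since $q>n\theta/2$, the class defining $\mathcal R$ contains

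$$
\frac\sigma{\sqrt q}\sum_{l=1}^M\vartheta_lh_l\qquad\text{whenever }\|\vartheta\|_1\le r:=\tau\sqrt\theta/5.
$$

Thus $n\mathcal R/\sigma^2$ is at least the minimax squared error for such a $\vartheta$, observed with $N_M(0,I_M)$ noise. This problem is classical (Donoho and Johnstone, 1994), and we include the bound that we need.

For an integer $1\le b\le M$, take $b$ disjoint blocks of $N=\lfloor M/b\rfloor$ coordinates. Independently in each block, draw uniformly one of the $2N$ vectors with a single nonzero entry $\pm a$, where $a^2=\min\{r^2/b^2,\frac12\log(2N)\}$. The likelihood ratios $Z_1,\ldots,Z_{2N}$ of these vectors with respect to mean zero have second moment $e^{a^2}$. Any rule therefore identifies the vector in a given block with probability at most

$$
\frac{E_0\max_jZ_j}{2N}\le\frac{(2Ne^{a^2})^{1/2}}{2N}\le(2N)^{-1/4}\le2^{-1/4}.
$$

The vectors are at least $\sqrt2a$ apart, so each block has Bayes risk $\succeq a^2$. Since $2N\ge2\vee(M/b)$,

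$$
\frac{n\mathcal R}{\sigma^2}\succeq\min\left\{\frac{\tau^2\theta}b,\ b\log\left(2\vee\frac Mb\right)\right\}. \tag{14}
$$

*Lower bound in (a).* Here $m_0$ is computed from the prescribed numbers $\pi_j$. For $\theta\in[1/n,1]$ we have $m_0(\theta)\ge\bar d\ge1$. Greedily divide the features into groups on which $\sum_j\min(1,\pi_j/\theta)\in[1,2)$, leaving a remainder with sum less than $1$. The number of groups satisfies $m_0(\theta)/3\le G\le m_0(\theta)$.

Choose a binary tree in which each group is the leaf set of a node. Each group is allowed at least $n\theta$ ones in total. By distributing ones among its features, its "or" can be made equal to any binary vector with at most $n\theta$ ones. So (14) applies, with

$$
\{m_0(\theta)\wedge n\}/6\le M\le m_0(\theta).
$$

Suppose first that $\tau>\bar d$. By continuity, $m_0(\theta^*)=\tau\sqrt{\theta^*}$ for some $\theta^*\in(0,1)$, and then $\Psi\le2m_0(\theta^*)$. Take $\theta=\theta^*\vee(1/n)$. As $m_0$ is constant on $(0,1/n]$, we have $m_0(\theta)=m_0(\theta^*)$ and $\tau\sqrt\theta\ge M$. With $b=M$, the right side of (14) is $\succeq M\succeq\Psi\wedge n$.

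Suppose next that $\tau\le\bar d$, and put $L=\log(e\bar d/\tau)\in[1,\tau^2]$. Evaluating (8) at $\bar d/\tau$ gives $\Psi\le2\tau\sqrt L$. In (14), take $\theta=1$ and $b=\lceil\tau/(6\sqrt L)\rceil$. Then $M\ge\bar d/6$, so $b\le M$. Also $b\le7\tau/(6\sqrt L)$, so $M/b\ge\bar d/(7\tau)$ and $\log\{2\vee(M/b)\}\succeq L$. Both terms in (14) are therefore $\succeq\tau\sqrt L$.

*Part (b).* Use $G=\lfloor\min\{(d\tau^2)^{1/3},p_0,n\}\rfloor$ leaves of the given tree, with $\theta=(d/\tau)^{2/3}\vee(1/n)$. The resulting design has $\bar d\le G\theta\le d$. Moreover, $\tau\sqrt\theta\ge G\ge M\ge G/2$, so (14) with $b=M$ gives the claim. The vectors $\gamma$ used here are supported on native leaves. Hence $\Omega(A\gamma,\gamma;\alpha)\le\|\gamma\|_1\le R$. ∎

#### B.2.7 Proof of Theorem 3

*Part (a).* By telescoping, $z_u$ is the sum of the $\chi_v$ over the subtree of $T_0$ rooted at $u$. Therefore $f^*=\sum_vF(v)\chi_v$, where $F(v)$ is the sum of $\gamma_u^*$ over $v$ and its ancestors. A subtree meets each list in a run, so $J(F)\le2s+1$ on each list.

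At internal nodes $\chi_v\le0$. If $d_i\ge1$, then $\sum_v\chi_{iv}=1$, and so $\sum_v|\chi_{iv}|=2d_i-1$. An anchor of leaf $j$ has mean $F(j)$. An anchor of an internal node $v$, with features $j$ and $l$, has mean $F(j)+F(l)-F(v)$.

Order the patients by listing the leaf anchors in the order of their nodes, then the other anchors in the order of their nodes, and then everyone else. By (2) and a union bound, with probability at least $1-n(n+1)n^{-4}\ge1-1/n$,

$$
\Bigl(\sum_{i\in B}\varepsilon_i\Bigr)^2\le\Lambda|B|/16\quad\text{for every set }B\text{ of consecutive patients}. \tag{15}
$$

We work on this event.

Consider either application of (9), and write $\Delta=\hat F-F$. The working responses have the form $u_i=F(v_i)+\xi_i\pm\varepsilon_i$, with one sign throughout. In Step 1, $\xi_i=0$. In Step 2, $\xi_i=\Delta(j)+\Delta(l)$.

Split $\xi=\xi'+o$, where $o$ holds the entries with $\xi_i^2>\Lambda$. Split the fitted residuals $u_i-\hat F(v_i)$ in the same way, and let $\hat o$ hold their large entries. Put

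$$
c=J(F)+\|o\|_0,\qquad\hat c=J(\hat F)+\|\hat o\|_0,\qquad g_i=\Delta(v_i)+\hat o_i-o_i.
$$

Since $\rho(x)=\min_w\{(x-w)^2+\Lambda\mathbf 1(w\ne0)\}$, optimality in (9) gives

$$
\|\xi'\pm\varepsilon-g\|^2+\Lambda\hat c\le\|\xi'\pm\varepsilon\|^2+\Lambda c,
$$

where all vectors are restricted to the anchors of the list. The vector $g$ has at most $2(c+\hat c)$ constant pieces. By (15) and the Cauchy–Schwarz inequality,

$$
2|\varepsilon^{\rm T}g|\le\|g\|^2/4+\Lambda(c+\hat c)/2.
$$

Also $2|\xi'^{\rm T}g|\le\|g\|^2/4+4\|\xi'\|^2$. Combining these inequalities yields $\|g\|^2+\Lambda\hat c\le3\Lambda c+8\|\xi'\|^2$.

The function $\Delta$ has at most $J(F)+J(\hat F)$ maximal constant runs. Apply the definition of $K$ to each of them, and use that $g_i=\Delta(v_i)$ whenever $o_i=\hat o_i=0$. Summing over the nodes of the list,

$$
\begin{aligned}
\sum_v\|\chi_v\|_1\,\rho(\Delta(v))&\le K\Bigl[\Lambda\{J(F)+J(\hat F)\}+\sum_i\rho(\Delta(v_i))\Bigr]\\
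&\le K\{\|g\|^2+\Lambda(c+\hat c)\}\\
&\le K\Bigl\{4\Lambda J(F)+8\sum_i\rho(\xi_i)\Bigr\}.
\end{aligned}\tag{16}
$$

Let $E_1$ and $E_2$ denote the left side of (16) in Steps 1 and 2. Then $E_1\preceq K\Lambda s$. The inequality $\rho(x_1+\cdots+x_q)\le q\sum_l\rho(x_l)$ shows that $\sum_i\rho(\xi_i)\le2E_1$ in Step 2, so $E_2\preceq K^2\Lambda s$. The same inequality, with $q\le2d_{\max}$, gives

$$
\sum_{i=1}^n\rho(\tilde f_i-f_i^*)\le2d_{\max}(E_1+E_2)\preceq d_{\max}K^2\Lambda s.
$$

By (15), $|\varepsilon_i|\le\sqrt\Lambda/4$ for all $i$. If Step 3 keeps $\tilde f_i$, then $|\tilde f_i-f_i^*|\le5\sqrt\Lambda/4$. Otherwise $|\tilde f_i-f_i^*|\ge3\sqrt\Lambda/4$ and $\hat f_i-f_i^*=\varepsilon_i$. In both cases $(\hat f_i-f_i^*)^2\le2\rho(\tilde f_i-f_i^*)$, which proves (a).

*Part (b).* Since $\sum_jq_{ij}\le\log(1/\eta)$, we have $Ee^{d_i}\le\eta^{-2}$. Hence $d_{\max}\le D:=2\log(n/\eta)$ with probability at least $1-1/n$.

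Patient $i$ has only feature $j$ with probability at least $\eta q_{ij}$, and exactly the features $j,l$ with probability at least $\eta q_{ij}q_{il}$. At an internal node $v$, $|\chi_{iv}|$ is at most the number of pairs of the patient's features whose lowest common ancestor is $v$. Thus $EU(I)\le EV(I)/\eta$ for every run $I$.

For a sum $Y$ of independent variables in $[0,1]$, we have $Ee^Y\le e^{2EY}$ and $Ee^{-Y}\le e^{-EY/2}$. So each of the events $Y>2EY+x$ and $EY>2Y+2x$ has probability at most $e^{-x}$.

Apply the first bound to $U(I)/(2D)$, after truncating each patient's contribution at $1$. The truncation has no effect when $d_{\max}\le D$. Apply the second bound to $V(I)$. There are at most $p_0^2$ runs, so we take $x=\log(2np_0^2)$. With probability at least $1-2/n$, we have $d_{\max}\le D$ and

$$
U(I)\le4\{V(I)+x\}/\eta+2Dx\quad\text{for all runs }I.
$$

Then $K\le4x/\eta+2Dx$. Applying (a) conditionally on the design gives the result. ∎

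## References

Arora, S., Ge, R. and Moitra, A. (2012). Learning topic models: going beyond SVD. *IEEE Symposium on Foundations of Computer Science*.

Ball, K. and Pajor, A. (1990). The entropy of convex bodies with "few" extreme points. *London Mathematical Society Lecture Note Series* 158, 25–32.

Barron, A. R., Huang, C., Li, J. Q. and Luo, X. (2008). MDL, penalized likelihood, and statistical risk. *IEEE Information Theory Workshop*, 247–257.

Birgé, L. and Massart, P. (2001). Gaussian model selection. *Journal of the European Mathematical Society* 3, 203–268.

Chen, J., Aseltine, R. H., Wang, F. and Chen, K. (2024). Tree-guided rare feature selection and logic aggregation with electronic health records data. *Journal of the American Statistical Association*, doi:10.1080/01621459.2024.2326621. arXiv:2206.09107.

Corillon, M., Smeekes, S. and Wilms, I. (2026). Sparse tree-based aggregation for time series regressions. arXiv:2606.03665.

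Dalalyan, A. S., Hebiri, M. and Lederer, J. (2017). On the prediction performance of the Lasso. *Bernoulli* 23, 552–581.

Donoho, D. L. and Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields* 99, 277–303.

Fearnhead, P. and Rigaill, G. (2019). Changepoint detection in the presence of outliers. *Journal of the American Statistical Association* 114, 169–183.

Fu, J., Molstad, A. J. and Zou, H. (2025). A direct approach to tree-guided feature aggregation for high-dimensional regression. Preprint.

Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability* 17.

Li, Z. and Wang, T. (2026). Tree-aggregated compositional regression under measurement error. arXiv:2605.15469.

Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. *Annals of Statistics* 25, 387–413.

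Manage, S., Wang, Y. S. and Wells, M. T. (2026). Nonparametric regression via tree-guided feature aggregation. arXiv:2605.26653.

Padilla, O. H. M., Sharpnack, J., Scott, J. G. and Tibshirani, R. J. (2018). The DFS fused lasso: linear-time denoising over general graphs. *Journal of Machine Learning Research* 18. arXiv:1608.03384.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory* 57, 6976–6994.

van de Geer, S. and Lederer, J. (2013). The Lasso, correlated design, and improved oracle inequalities. *IMS Collections* 9, 303–316. arXiv:1107.0189.

Yan, X. and Bien, J. (2021). Rare feature selection in high dimensions. *Journal of the American Statistical Association* 116, 887–900.
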